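\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm d}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\diag}{\mathop{\rm diag}\nolimits}
\allowdisplaybreaks

\title[Short delays identify recursive SEM for diffusion processes]{Delays shorter than the sampling interval identify recursive structural equation models for latent diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study structural equation models for latent diffusion processes in which each effect acts through an unknown lag distribution on $[0,\tau]$ with mean of order $\tau$. The dimension is fixed, the volatilities are constant, and the measurement model is instantaneous and identified. Suppose that there are $n$ observations at interval $h$, with $nh^2$ bounded and $\tau\le h$. Over all acyclic path diagrams with uncorrelated disturbances, the minimax risk for the structural coefficients is shown to be of order $\min\{1,h/(\tau\sqrt n)\}$. Thus delays almost $\sqrt n$ times shorter than the sampling interval separate equivalent models. No causal order, faithfulness or non-Gaussianity is assumed. We extend the rate to longer lags and to noisy observations. For noiseless data with $h/\sqrt n\ll\tau\ll h$ and $nh^2\to0$, we give a chi-squared goodness-of-fit test that rejects wrong but equivalent diagrams. We also find the minimax rate when feedback and correlated disturbances are allowed, for noiseless data and lag densities of bounded variation. In that class consistency requires $\tau\gg h$.
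\end{abstract}
\maketitle

\section{Introduction}

This paper concerns structural equation modeling (SEM) for latent diffusion processes whose effects on one another take a short time. The $p$-dimensional observable process follows the factor model
\begin{align}
X_t=\Lambda Y_t+U_t,\label{meas}
\end{align}
where $\Lambda\in\R^{p\times k}$ is a loading matrix and $U_t$ is the unique factor process. The latent process $Y_t=(\xi_t^\top,\eta_t^\top)^\top$ has $k_1\ge0$ exogenous and $k_2\ge2$ endogenous coordinates, and $k=k_1+k_2$. Its coordinates are related by
\begin{align}
Y_t^{(v)}=\sum_{u=1}^k b_{vu}\int_{[0,\tau]}Y_{t-s}^{(u)}\,\kappa_{vu}(\dd s)+Z_t^{(v)}\qquad(v=1,\dots,k).\label{struct}
\end{align}
The diagonal and the first $k_1$ rows of $B=(b_{vu})$ are zero. The path diagram has an arrow $u\to v$ if $b_{vu}\ne0$. Each $\kappa_{vu}$ is an unknown probability distribution on $[0,\tau]$, with mean $m_{vu}$. The process $V_t=(Z_t^\top,U_t^\top)^\top$ satisfies
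\begin{align}
\dd V_t=a_t\,\dd t+\diag(\Omega,\Theta)^{1/2}\,\dd W_t\qquad(t\in\R),\label{sde}
\end{align}
where $W$ is a standard Wiener process for a filtration indexed by $\R$, and $a$ is an unknown progressively measurable drift. We observe
\begin{align*}
X_i^n=X_{ih}+\sigma e_i\qquad(i=0,\dots,n),\qquad T=nh.
\end{align*}
The $e_i$ are independent standard normal vectors, independent of $(a,W)$. The main case is $\sigma=0$. Initial levels are left unspecified, so the data are the $n$ increments of $X^n$. The numbers $h$, $\tau$ and $\sigma$ may depend on $n$, while $p$ and $k$ are fixed.

When every $\kappa_{vu}$ is the point mass at zero, these are the LISREL equations for diffusion processes of Kusano and Uchida \cite{KU}. For a diagram that is specified in advance and satisfies an identifiability condition, they obtain an asymptotically normal estimator and a chi-squared goodness-of-fit test. Later work treats sparse estimation \cite{KUsparse}, jumps \cite{KUjump} and model selection \cite{KUbic}. These methods assess a model through the volatility matrix $\Sigma$ that it implies for $X$. They therefore inherit the problem of equivalent models \cite{MacCallum}: diagrams with opposite arrows can give the same $\Sigma$. We ask whether high-frequency data can determine the arrows.

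For independent samples, an acyclic diagram is identified if the errors are non-Gaussian \cite{Shimizu} or have equal variances \cite{PB}. In the general Gaussian case, causal effects cannot be estimated uniformly consistently, even under faithfulness, that is, when no partial correlation vanishes by cancellation \cite{Robins}. See \cite{Zhao} for recent bounds on the length of honest confidence intervals. Increments of a diffusion are nearly Gaussian, and equality of variances depends on the units of the latent variables. Neither remedy is natural here.

Equation \eqref{struct} follows the classical reading of a simultaneous system as the limit of a system with short reaction times; see Strotz and Wold \cite{SW} and Fisher \cite{Fisher}. Sims \cite{Sims} studied how sampling distorts distributed lags. Gong et al.\ \cite{Gong} and Tank et al.\ \cite{Tank} identify aggregated or subsampled autoregressions from non-Gaussian innovations. Fan et al.\ \cite{Fan} point out that this information disappears when the reaction time is much shorter than the sampling interval. On the other hand, a single small delay between two Brownian motions can be estimated very accurately. Following Hoffmann et al.\ \cite{HRY}, Koike \cite{Koike} proved that for $T=1$ the rate is $n^{-3/2}$, or $n^{-3/4}$ under noise of fixed size. This is the closest earlier result. It does not determine a diagram, since pairwise leads can point against the arrows; see Section 4.

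We call a model recursive if its diagram is acyclic and the endogenous disturbances are uncorrelated with each other and with $\xi$. Assume that the measurement model is identified and that all mean lags are of order $\tau$. Let $\sigma=0$ and $\tau\le T$, and let $T(h\vee\tau)$ be bounded. Under the bounds of Section 2, we prove that the minimax risk for $B$, with the diagram unknown, is of order
\begin{align}
\min\Bigl\{1,\ \frac{h}{\tau\sqrt n}+\sqrt{\frac\tau T}\Bigr\}&\qquad\text{over recursive models},\label{rate1}\\
\min\Bigl\{1,\ \frac{h}{\tau}+\sqrt{\frac\tau T}\Bigr\}&\qquad\text{over stable models with lag densities of bounded variation}.\label{rate2}
\end{align}
For fixed $T$ and $\tau\to0$, every fixed recursive diagram is therefore recovered once $\tau\gg n^{-3/2}$. If $\tau\ll n^{-3/2}$ and the drift is zero, no test separates equivalent recursive models. Without recursiveness the threshold is $n^{-1}$. The bound \eqref{rate1} is uniform: it allows arbitrarily weak arrows and exact cancellations between paths.

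The estimator behind \eqref{rate1} removes one terminal variable at a time. It finds that variable from the slopes of the partial phase spectra at frequency zero. Phase slopes have long been used to orient connections in neuroscience; see Nolte et al.\ \cite{Nolte} and especially Dahlhaus et al.\ \cite{DES}, who use partial spectra and a recursion over subnetworks. Asymmetry of lagged covariances is also used in \cite{Bhandari}, and terminal variables are removed by means of the precision matrix in \cite{GH}. What we add is a Lipschitz bound that holds across all recursive diagrams and lag distributions, the two minimax rates, and the resulting test and confidence set.

As in \cite{KU}, loadings and volatilities are constant. We also need synchronous observations and the absence of lags in \eqref{meas}, because an unknown delay in all the indicators of a factor would be confounded with the structural lags. Our constants depend on the dimension.

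Section 2 lists the assumptions. Section 3 states the results, first for recursive and then for non-recursive models. Section 4 contains examples, and Section 5 the proofs.

\section{Notation and assumptions}

The Euclidean norm of a vector is $|\cdot|$. For a matrix, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_{\rm op}$ is the operator norm, and the superscript $+$ denotes the Moore--Penrose inverse. We write $|B|=(|b_{vu}|)$. The $L^q(\PP)$ norm is $\|\cdot\|_q$, and $\TV$ is the total variation distance. For a measure $\nu$, $\check\nu$ is its reflection and $|\nu|$ its variation. The point mass at zero is $\delta_0$, and $\chi^2_d(\alpha)$ is the upper $\alpha$ point of $\chi^2_d$.

Fix $L\ge12$ and put $R=L(1+L)^2$. Let $\mathcal P$ be the set of symmetric $k\times k$ matrices with eigenvalues in $[1/R,R]$. We use the following assumptions.
\begin{enumerate}
\item[\textbf{[A]}] $\|a_t\|_4\le L$ and $\|a_t-a_s\|_4\le L|t-s|^{1/2}$ for all $s,t$.
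\item[\textbf{[B]}] $(\Lambda,\Theta)$ belongs to a known compact set $\mathcal M$ on which $\Lambda$ has rank $k$ and $\Theta>0$. There is $C_{\mathcal M}$ such that, on $\mathcal M\times\mathcal P$,
\begin{align*}
\|\Lambda-\Lambda'\|+\|\Theta-\Theta'\|+\|\Phi-\Phi'\|\le C_{\mathcal M}\|\Lambda\Phi\Lambda^\top+\Theta-\Lambda'\Phi'\Lambda'^\top-\Theta'\|.
\end{align*}
\item[\textbf{[C]}] The eigenvalues of $\Omega$ lie in $[1/L,L]$, and $\|\sum_{j\ge1}|B|^j\|\le L$.
\item[\textbf{[D]}] $m_{vu}\ge\tau/L$ for all $v,u$.
\item[\textbf{[E1]}] The diagram of $B$ is acyclic.
\item[\textbf{[E2]}] $\Omega=\diag(\Sigma_{\xi\xi},\omega_{k_1+1},\dots,\omega_k)$, where the $k_1\times k_1$ block $\Sigma_{\xi\xi}$ need not be diagonal.
\item[\textbf{[F]}] Each $\kappa_{vu}$ has a density whose total variation on $\R$ is at most $L/\tau$.
\end{enumerate}
Let $\mathcal R(\tau)$ be the class of models satisfying \textbf{[A]}--\textbf{[D]}, \textbf{[E1]} and \textbf{[E2]}. Omitting \textbf{[D]} gives the class $\overline{\mathcal R}(\tau)$, which contains models without lags. Let $\mathcal N(\tau)$ be the class satisfying \textbf{[A]}--\textbf{[D]} and \textbf{[F]}. Positive constants $c$ and $C$ depend only on $p,k,L,\mathcal M$ and may change from line to line.

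\begin{remark}
A diffusion with a deterministic initial value, a Lipschitz drift and bounded moments, as in \cite{KU}, satisfies \textbf{[A]} for some $L$ if we put $a_t=a_0$ for $t<0$. Ergodicity is not needed. Assumption \textbf{[B]} concerns only the measurement model and does not restrict the diagram; see Section 4.1. Assumption \textbf{[F]} implies \textbf{[D]}, because the density is at most $L/(2\tau)$.
\end{remark}

Put $\beta(\dd s)=(b_{vu}\kappa_{vu}(\dd s))$ and $\mathcal H=\sum_{j\ge0}\beta^{*j}$. The series converges by \textbf{[C]}, and by the solution of \eqref{struct} we mean $Y_t=\int\mathcal H(\dd s)Z_{t-s}$. With $H=(I-B)^{-1}$ and $\dot B=(b_{vu}m_{vu})$, define
\begin{align}
\Phi=H\Omega H^\top,\quad D=H\dot B\Phi-\Phi\dot B^\top H^\top,\quad\Sigma=\Lambda\Phi\Lambda^\top+\Theta,\quad A=\Lambda D\Lambda^\top.\label{structure}
\end{align}
Here $\Phi\in\mathcal P$, and $\Sigma$ is the usual covariance structure. The matrices $D$ and $A$ are skew-symmetric and of size at most $C\tau$.

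\section{Main theorems}

\subsection{Recursive case}

Take a positive definite matrix $\hat\Phi$ and a skew-symmetric matrix $\hat D$. Start from $\hat B=0$, and repeat the following steps until no endogenous index remains.
\begin{description}
\item[Step 1] Compute $\hat K=\hat\Phi^{-1}$ and $\hat J=\hat K\hat D\hat K$. Choose a remaining endogenous index $v$ that minimizes
\begin{align*}
\hat s(v)=\max_u\hat K_{vu}\hat J_{vu},
\end{align*}
where $u$ runs over the remaining endogenous indices, including $v$. Ties are broken arbitrarily.
\item[Step 2] Put $\hat b_{vu}=-\hat K_{vu}/\hat K_{vv}$ for every remaining index $u\ne v$, exogenous or endogenous.
\item[Step 3] Delete row and column $v$ from $\hat\Phi$ and $\hat D$.
\end{description}
We call this procedure the elimination.

\begin{theorem}\label{thm1}
Assume \textbf{[C]}, \textbf{[D]}, \textbf{[E1]} and \textbf{[E2]}. There are constants $c,C$ such that, if
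\begin{align*}
\varepsilon=\|\hat\Phi-\Phi\|+\tau^{-1}\|\hat D-D\|\le c,
\end{align*}
then every output of the elimination satisfies $\|\hat B-B\|\le C\varepsilon$. If also every nonzero $|b_{vu}|$ exceeds $C\varepsilon$, then $\|\hat B-B\|\le C\|\hat\Phi-\Phi\|$. In particular, $(\Phi,D)$ determines $B$, $\Omega$ and the mean lag of every arrow.
\end{theorem}

Next we estimate $\Phi$ and $D$. Let $\ell=\lceil(k\tau\vee\sigma\sqrt h)/h\rceil$, $\Delta=\ell h$ and $N=\lfloor(n+1)/\ell\rfloor-1$. Put
\begin{align}
x_i&=\frac1\ell\sum_{l=0}^{\ell-1}\bigl(X^n_{i\ell+l}-X^n_{(i-1)\ell+l}\bigr)\qquad(i=1,\dots,N),\label{blocks}\\
Q_j&=Q_{-j}^\top=\frac1{(N-j)\Delta}\sum_{i=j+1}^Nx_ix_{i-j}^\top\qquad(j\ge0),\label{Q}\\
\hat\Sigma&=\sum_{|j|\le\ell\wedge2}Q_j,\qquad\hat A=\Delta\sum_{|j|\le\ell\wedge2}jQ_j.\notag
\end{align}
The averaging in \eqref{blocks} is a form of pre-averaging \cite{JLMPV}, and correcting a realized variance by autocovariances goes back to Zhou \cite{Zhou}. Let $(\hat\Lambda,\hat\Theta,\hat\Phi)$ be a measurable minimizer of $\|\hat\Sigma-\Lambda'\Phi'\Lambda'^\top-\Theta'\|$ over $\mathcal M\times\mathcal P$, and put $\hat D=\hat\Lambda^+\hat A\hat\Lambda^{+\top}$. The estimator $\hat B_n$ is the output of the elimination, projected onto the ball $\{\|B\|\le L\}$. If $N<4$, we put $\hat B_n=0$.

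In the main case $\sigma=0$ and $k\tau\le h$, the estimator does not involve $\tau$. Then $N=n$, $Q_0$ is the realized covariance, and
\begin{align*}
\hat\Sigma=Q_0+Q_1+Q_1^\top,\qquad\hat A=h(Q_1-Q_1^\top).
\end{align*}
Set
\begin{align*}
\bar h=h\vee\sigma\sqrt h,\qquad r_n=\min\Bigl\{1,\ \frac{\bar h^{3/2}}{\tau\sqrt T}+\sqrt{\frac\tau T}\Bigr\}.
\end{align*}
For $\sigma=0$ this is \eqref{rate1}.

\begin{theorem}\label{thm2}
Let $0<\tau\le T$ and $T(\bar h\vee\tau)\le L$.
\begin{enumerate}
\item[(i)] With the infimum taken over all estimators,
\begin{align*}
c\,r_n\le\inf_{\tilde B}\sup_{\mathcal R(\tau)}\E\|\tilde B-B\|\le\sup_{\mathcal R(\tau)}\E\|\hat B_n-B\|\le C\,r_n.
\end{align*}
\item[(ii)] Suppose that $r_n\to0$, and take models in $\mathcal R(\tau)$ whose matrix $B$ does not depend on $n$. Then $\hat B_n-B=O_p(N^{-1/2})$. With probability tending to one, the entries of $\hat B_n$ that exceed $N^{-1/4}$ in absolute value are exactly the arrows.
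\item[(iii)] Let $P$ be the law of the data under a model in $\overline{\mathcal R}(\tau)$ with $a=0$. Let $P_\Sigma$ be the law when $X$ is a Brownian motion with covariance matrix $\Sigma$. Then
\begin{align*}
\TV(P,P_\Sigma)\le C\|B\|\,\tau\sqrt T/\bar h^{3/2}.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{remark}
For $\sigma=0$ and $\tau\le h$, the sampling condition is $nh^2\le L$. It covers both schemes of \cite{KU}, namely fixed $T$, and $T\to\infty$ with $nh^2\to0$. By (iii), two driftless recursive models with the same $\Sigma$ are asymptotically indistinguishable when $\tau\sqrt n/h\to0$. By (ii), a fixed $B$ is estimated at the rate $n^{-1/2}$ when $\tau\sqrt n/h\to\infty$.
\end{remark}

We turn to confidence sets and goodness of fit, for $\sigma=0$ and $\tau/h\to0$. A \emph{candidate} consists of $(\Lambda',\Theta')\in\mathcal M$, a pair $(B',\Omega')$ satisfying \textbf{[C]}, \textbf{[E1]} and \textbf{[E2]}, and arbitrary numbers $m'_{vu}\ge0$. It defines $\Sigma'$ and $A'$ through \eqref{structure}. In the manner of generalized least squares \cite{Browne}, put
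\begin{align*}
\mathbb F_n(\Sigma',A')=\frac n6\bigl\|Q_0^{-1/2}(\hat\Sigma-\Sigma')Q_0^{-1/2}\bigr\|^2+\frac n{4h^2}\bigl\|Q_0^{-1/2}(\hat A-A')Q_0^{-1/2}\bigr\|^2,
\end{align*}
with $Q_0^{-1/2}$ read as $I$ if $Q_0$ is singular. For $\alpha\in(0,1)$, let $\mathcal C_n$ be the set of matrices $B'$ of all candidates with $\mathbb F_n(\Sigma',A')\le\chi^2_{p^2}(\alpha)$.

A hypothesized model is an acyclic set $E$ of arrows together with a continuously differentiable map $\theta\mapsto(\Lambda,\Theta,B,\Omega)(\theta)$ on a compact set $\mathcal K\subset\R^q$. Its values satisfy \textbf{[B]}, \textbf{[C]} and \textbf{[E2]}, and $B(\theta)$ vanishes outside $E$. The test statistic is
\begin{align*}
\mathbb T_n=\inf\bigl\{\mathbb F_n(\Sigma(\theta),A(\theta,m')):\theta\in\mathcal K,\ m'\in[0,\infty)^E\bigr\}.
\end{align*}
Under the null hypothesis we use the usual regularity condition.
\begin{enumerate}
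\item[\textbf{[G]}] The true value $\theta_0$ is interior to $\mathcal K$, and no coefficient on $E$ vanishes at $\theta_0$. The derivative of $\Sigma(\cdot)$ at $\theta_0$ has rank $q$, and $\Sigma(\theta)=\Sigma(\theta_0)$ implies $\theta=\theta_0$.
\end{enumerate}

\begin{theorem}\label{thm3}
Let $\sigma=0$, $n\to\infty$, $nh^2\to0$ and $\tau/h\to0$.
\begin{enumerate}
\item[(i)] We have $\liminf_n\inf_{\overline{\mathcal R}(\tau)}\PP(B\in\mathcal C_n)\ge1-\alpha$. Uniformly over $\mathcal R(\tau)$,
\begin{align*}
\sup_{B'\in\mathcal C_n}\|B'-B\|=O_p\bigl(h/(\tau\sqrt n)\bigr).
\end{align*}
\end{enumerate}
Suppose in addition that $\tau\sqrt n/h\to\infty$, that the true models are in $\mathcal R(\tau)$, and that $(\Lambda,\Theta,B,\Omega)$ does not depend on $n$.
\begin{enumerate}
\item[(ii)] If the hypothesized model is correct and \textbf{[G]} holds, then $\mathbb T_n\stackrel d\longrightarrow\chi^2_{p^2-q-|E|}$.
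\item[(iii)] If $B\ne B(\theta)$ for all $\theta\in\mathcal K$, then $\mathbb T_n\to\infty$ in probability.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (iii) holds even if the hypothesized model reproduces $\Sigma$ exactly. The set $\mathcal C_n$ is computed without knowing $\tau$, and its coverage holds also when there are no lags.
\end{remark}

\subsection{Non-recursive case}

In $\mathcal N(\tau)$ the diagram may have cycles and $\Omega$ may be any positive definite matrix allowed by \textbf{[C]}. Let $r_n'$ be the quantity \eqref{rate2}.

\begin{theorem}\label{thm4}
Let $\sigma=0$, $0<\tau\le T$ and $T(h\vee\tau)\le L$.
\begin{enumerate}
\item[(i)] We have
\begin{align*}
c\,r_n'\le\inf_{\tilde B}\sup_{\mathcal N(\tau)}\E\|\tilde B-B\|\le C\,r_n'.
\end{align*}
The lower bound holds already for the models in $\mathcal N(\tau)$ that satisfy \textbf{[E1]}.
\item[(ii)] Let $\tau\le h/\log n$. For all large $n$, the minimax risk over the models satisfying \textbf{[A]}--\textbf{[D]} and \textbf{[E2]} is at least $c$.
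\end{enumerate}
\end{theorem}

\begin{remark}
Thus neither \textbf{[E1]} nor \textbf{[E2]} can be dropped from Theorem \ref{thm2}. The lower bound of Theorem \ref{thm2} is proved with lag distributions that satisfy \textbf{[F]}. Hence the factor $\sqrt n$ between \eqref{rate1} and \eqref{rate2} is due to recursiveness alone.
\end{remark}

\section{Examples}

\subsection{Measurement models}

Let $\mathcal M$ be a compact set of pairs in which $\Theta$ is diagonal and positive, and $k$ specified rows of $\Lambda$ form the identity matrix. Assume the condition of Anderson and Rubin \cite{AR}: after any row of $\Lambda$ is deleted, two disjoint nonsingular $k\times k$ submatrices remain. Three pure indicators with nonzero loadings for each factor suffice.

Then \textbf{[B]} holds. Indeed, if $S,S'$ are disjoint sets of $k$ indices not containing $i$, and $\Sigma_{SS'}$ is nonsingular, then
\begin{align*}
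\Theta_{ii}=\Sigma_{ii}-\Sigma_{iS'}\Sigma_{SS'}^{-1}\Sigma_{Si}.
\end{align*}
By compactness, $S$ and $S'$ can always be chosen with $\|\Sigma_{SS'}^{-1}\|\le C$. The same choice works for all nearby $\Sigma'$. The specified columns of $\Sigma-\Theta$ form $\Lambda\Phi$, and the specified rows of $\Lambda\Phi$ form $\Phi$. This gives the inequality in \textbf{[B]} when $\|\Sigma-\Sigma'\|$ is small, and boundedness gives it otherwise.

\subsection{A diagram that sparsity and pairwise leads both get wrong}

Let $k_1=0$, $k=3$, $\Omega=I$ and $b_{21}=b_{31}=b_{32}=1$. Let the mean lags be $m_{21}=\tau$ and $m_{31}=m_{32}=\tau/5$. With $K=\Phi^{-1}$ and $J=KDK$,
\begin{gather*}
\Phi=\begin{pmatrix}1&1&2\\1&2&3\\2&3&6\end{pmatrix},\qquad
D=\frac\tau5\begin{pmatrix}0&-5&-7\\5&0&2\\7&-2&0\end{pmatrix},\\
K=\begin{pmatrix}3&0&-1\\0&2&-1\\-1&-1&1\end{pmatrix},\qquad
J=\frac\tau5\begin{pmatrix}0&-5&-1\\5&0&-1\\1&1&0\end{pmatrix}.
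\end{gather*}
Since $K_{12}=0$, the chain $1\to3\to2$ reproduces $\Phi$ with fewer arrows than the truth. The pairwise lag of $v$ behind $u$ is $D_{vu}/\Phi_{vu}$, and these lags also give the order $1,3,2$. Both criteria reverse the true arrow $2\to3$.

The scores in Step 1 are $(\tau/5,\tau/5,0)$. The elimination therefore removes variable $3$ and returns $b_{31}=b_{32}=1$. The next scores are $(\tau,0)$, so it removes variable $2$ and returns $b_{21}=1$.

\section{Proofs}

Put $K=\Phi^{-1}$ and $J=KDK$. By \eqref{structure},
\begin{align*}
K=(I-B)^\top\Omega^{-1}(I-B),\qquad J=(I-B)^\top\Omega^{-1}\dot B-\dot B^\top\Omega^{-1}(I-B).
\end{align*}
Under \textbf{[E2]}, for distinct endogenous $v,u$, and with sums over endogenous $w$,
\begin{align}
K_{vu}=-\frac{b_{vu}}{\omega_v}-\frac{b_{uv}}{\omega_u}+\sum_w\frac{b_{wv}b_{wu}}{\omega_w},\qquad
J_{vu}=\frac{b_{vu}m_{vu}}{\omega_v}-\frac{b_{uv}m_{uv}}{\omega_u}+\sum_w\frac{b_{wv}b_{wu}(m_{wv}-m_{wu})}{\omega_w}.\label{KJ}
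\end{align}
Call an endogenous index without children a sink. If $v$ is a sink, then for every $u\ne v$,
\begin{align}
K_{vv}=1/\omega_v,\qquad K_{vu}=-b_{vu}/\omega_v,\qquad J_{vu}=m_{vu}b_{vu}/\omega_v.\label{sink}
\end{align}
Moreover, deleting row and column $v$ from $(\Phi,D)$ gives the pair $(\Phi,D)$ of the model without $v$, because column $v$ of $B$ and of $\dot B$ is zero.

\begin{proof}[Proof of Theorem \ref{thm1}]
Multiplying $\hat D$ by a positive number does not change the elimination. We may thus take $\tau=1$, so that all $m_{vu}\in[1/L,1]$. We prove the first bound by induction on the number of endogenous indices. It is trivial when there are none.

For small $\varepsilon$ we have $\|\hat K-K\|+\|\hat J-J\|\le C\varepsilon$. For real $x$ and $m\in[1/L,1]$,
\begin{align}
(x+O(\varepsilon))(mx+O(\varepsilon))\ge x^2/(2L)-C\varepsilon^2.\label{product}
\end{align}
There is a sink $v_0$ by \textbf{[E1]}. By \eqref{sink}, \eqref{product} and $\hat J_{v_0v_0}=0$, we have $\hat s(v_0)\le C\varepsilon^2$. Hence the index $v$ chosen in Step 1 also has $\hat s(v)\le C\varepsilon^2$.

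List the children of $v$ as $u_1,u_2,\dots$ in reverse topological order. We show successively that $|b_{u_jv}|\le C\varepsilon$. Let $u=u_j$. Then $b_{vu}=0$, and every common child of $v$ and $u$ is among $u_1,\dots,u_{j-1}$. So the sums in \eqref{KJ} are $O(\varepsilon)$. With $x=b_{uv}/\omega_u$, this gives
\begin{align*}
\hat K_{vu}=-x+O(\varepsilon),\qquad\hat J_{vu}=-m_{uv}x+O(\varepsilon).
\end{align*}
Their product is at most $\hat s(v)$, so \eqref{product} yields $|x|\le C\varepsilon$.

Now replace column $v$ of $B$ by zero. The new model satisfies the same assumptions, and its matrices $B,\Phi,D$ differ from the old ones by $O(\varepsilon)$. In it, $v$ is a sink. By \eqref{sink}, Step 2 gives row $v$ of $B$ with error $O(\varepsilon)$. Column $v$ of $\hat B$ is zero, so it too has error $O(\varepsilon)$. After Step 3, the input is within $O(\varepsilon)$ of the pair $(\Phi,D)$ of the new model without $v$. The induction hypothesis completes the proof of the first bound.

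If all nonzero $|b_{vu}|$ exceed that bound, then $\hat b_{vu}\ne0$ for every arrow $u\to v$. So $v$ is removed while $u$ is still present, and each removed index is a sink of the remaining diagram. By \eqref{sink}, $B$ and $\hat B$ are then the same Lipschitz function of $\Phi$ and $\hat\Phi$, respectively. This proves the second bound.

Taking $\varepsilon=0$ shows that $B$ is determined, and so is $\Omega=(I-B)\Phi(I-B)^\top$. Finally,
\begin{align}
(I-B)D(I-B)^\top=\dot BH\Omega-(\dot BH\Omega)^\top.\label{lags}
\end{align}
In a topological order with the exogenous indices first, $\dot BH\Omega$ is strictly lower triangular. Hence \eqref{lags} determines $\dot B$.
\end{proof}

Let $\mu$ be the image of the matrix measure $\mathcal H(\dd s)\Omega\mathcal H(\dd s')^\top$ under $(s,s')\mapsto s-s'$. We have $\mathcal H(\R)=H$ and $\int s\,\mathcal H(\dd s)=H\dot BH$. Therefore
\begin{align}
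\mu(\R)=\Phi,\qquad\int x\,\mu(\dd x)=D.\label{moments}
\end{align}
By \textbf{[C]} and the identity $\sum_jj|B|^j=|B|(\sum_{j\ge0}|B|^j)^2$,
\begin{align}
|\mathcal H|(\R)+|\mu|(\R)\le C,\qquad\int s\,|\mathcal H|(\dd s)+\int|x|\,|\mu|(\dd x)\le C\|B\|\tau.\label{variation}
\end{align}
If $\hat\beta$ is the Fourier transform of $\beta$, that of $\mu$ is $(I-\hat\beta)^{-1}\Omega(I-\hat\beta^*)^{-1}$. Its eigenvalues lie in $[1/R,R]$.

The next two lemmas allow any integer $\ell\ge1$, with $\Delta=\ell h$. They apply to \eqref{blocks}. When $\sigma=0$, they also apply to the subsampled increments
\begin{align}
x_i=X_{i\Delta}-X_{(i-1)\Delta}\qquad(i=1,\dots,N=\lfloor n/\ell\rfloor).\label{sub}
\end{align}
In both cases $N\Delta\le T$ and
\begin{align}
x_i=\int\mathcal G(\dd s)\bigl(V_{i\Delta-s}-V_{(i-1)\Delta-s}\bigr)+\bar e_i-\bar e_{i-1},\qquad\mathcal G=(\Lambda\mathcal H,\ I\delta_0)*\pi.\label{rep}
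\end{align}
Here $\pi$ is uniform on $\{0,-h,\dots,-(\ell-1)h\}$ for \eqref{blocks}, and $\pi=\delta_0$ for \eqref{sub}. The $\bar e_i$ are independent $N(0,\sigma^2I/\ell)$ vectors. Let $Q_j^0$ be \eqref{Q} computed after removing the drift from $V$, and put $\Gamma_j=\E Q_j^0$. Let $\psi(y)=(1-|y|)_+$. With sums over $j\in\mathbb Z$,
\begin{align}
\sum_j\psi(j-y)=1,\qquad\sum_jj\psi(j-y)=y,\qquad\sum_j|j|\psi(j-y)=|y|.\label{tent}
\end{align}

\begin{lemma}\label{lem1}
Assume \textbf{[C]}, and put $\nu=(\Lambda\mu\Lambda^\top+\Theta\delta_0)*\pi*\check\pi$. Then
\begin{align*}
\Gamma_j=\int\psi(j-x/\Delta)\,\nu(\dd x)+\frac{\sigma^2}{\ell\Delta}\bigl(2\cdot1_{\{j=0\}}-1_{\{|j|=1\}}\bigr)I.
\end{align*}
If this formula is used to define $\Gamma_j$ for all $j\in\mathbb Z$, then $\sum_j\Gamma_j=\Sigma$ and $\Delta\sum_jj\Gamma_j=A$.
\end{lemma}

\begin{proof}
Two intervals of length $\Delta$ whose endpoints differ by $t$ overlap in length $\Delta\psi(t/\Delta)$. With \eqref{rep} this gives the formula. The noise term contributes to neither sum, and $\pi*\check\pi$ has mass one and mean zero. The two identities follow from \eqref{tent} and \eqref{moments}.
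\end{proof}

\begin{lemma}\label{lem2}
Assume \textbf{[A]}--\textbf{[C]} and $\sigma^2\le\ell\Delta$. Let $1\le M\le N/2$, and suppose that $\bar\tau=M\Delta$ satisfies $\tau\le\bar\tau\le C/T$. For every real vector $\mathbf c=(c_j)_{|j|\le M}$,
\begin{align}
\Bigl\|\sum_jc_j(Q_j-Q_j^0)\Bigr\|_2&\le C|\mathbf c|\bigl(\sqrt{\bar\tau\Delta}+\sqrt{\bar\tau/N}\bigr),\label{drift}\\
\Bigl\|\sum_jc_j(Q_j-\Gamma_j)\Bigr\|_2&\le C|\mathbf c|/\sqrt N.\label{conc}
\end{align}
\end{lemma}

\begin{proof}
Write $\sum_jc_jQ_j=(N\Delta)^{-1}\sum_{i,i'}c_{ii'}x_ix_{i'}^\top$, where $|c_{ii'}|\le2|c_{i-i'}|$ and $c_{ii'}=0$ for $|i-i'|>M$. Split $x_i$ into its drift part $d_i$, its Wiener part and its noise part. We have $\|d_i\|_4\le C\Delta$ and $\sum_j|c_j|\le C\sqrt M|\mathbf c|$.

The products of two drift parts contribute at most $C\sqrt M|\mathbf c|\Delta=C|\mathbf c|\sqrt{\bar\tau\Delta}$ in $L^2$. For the products of drift and noise, condition on $(a,W)$. Their contribution has second moment at most
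\begin{align*}
\frac{C\Delta}{(N\Delta)^2}\sum_{i'}\E\Bigl|\sum_ic_{ii'}d_i\Bigr|^2\le C|\mathbf c|^2\bar\tau/N,
\end{align*}
and the transposed products are bounded in the same way.

By \eqref{rep}, the products of drift and Wiener parts are integrals, against $\mathcal G(\dd s)$ and $\mathcal G(\dd s')$ and up to bounded matrices and transposition, of
\begin{align*}
\frac1{N\Delta}\sum_i\Bigl(\int_{(i-1)\Delta-s}^{i\Delta-s}a_t\,\dd t\Bigr)w_i^\top,\qquad w_i=\sum_{i'}c_{ii'}\bigl(W_{i'\Delta-s'}-W_{(i'-1)\Delta-s'}\bigr).
\end{align*}
The vector $w_i$ is a Wiener integral over $[t_i,t_i+(2M+1)\Delta]$, where $t_i=(i-M-1)\Delta-s'$, and $\|w_i\|_4\le C|\mathbf c|\sqrt\Delta$. By \textbf{[A]}, replacing $a_t$ by $a_{t_i}$ costs at most $C|\mathbf c|\sqrt{\Delta(\bar\tau+|s|+|s'|)}$ in $L^2$. The terms $a_{t_i}w_i^\top$ are orthogonal when their indices differ by more than $2M$. Hence $\|N^{-1}\sum_ia_{t_i}w_i^\top\|_2\le C|\mathbf c|\sqrt{\bar\tau/N}$. By \eqref{variation}, $\int(1+|s|/\bar\tau)|\mathcal G|(\dd s)\le C$. Minkowski's inequality now gives \eqref{drift}.

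By Lemma \ref{lem1}, $\sum_j\|\Gamma_j\|\le C$. So the driftless vector $(x_1,\dots,x_N)$ is Gaussian with covariance matrix of operator norm at most $C\Delta$. The variance formula for Gaussian quadratic forms gives
\begin{align*}
\Bigl\|\sum_jc_j(Q_j^0-\Gamma_j)\Bigr\|_2^2\le CN^{-2}\sum_{i,i'}c_{ii'}^2\le C|\mathbf c|^2/N.
\end{align*}
Finally, $\bar\tau\Delta\le\bar\tau T/N\le C/N$ and $\bar\tau^2\le\bar\tau T\le C$. Thus \eqref{conc} follows from \eqref{drift}.
\end{proof}

We use two standard facts for the lower bounds. First, for covariance matrices $S>0$ and $S'\ge0$,
\begin{align}
\TV\bigl(N(0,S),N(0,S')\bigr)\le2\|S^{-1/2}(S'-S)S^{-1/2}\|.\label{gauss}
\end{align}
This is trivial if the norm exceeds $1/2$. Otherwise it follows from Pinsker's inequality and $y-\log(1+y)\le y^2$ for $|y|\le1/2$. Without drift, the data divided by $\sqrt h$ have covariance matrix at least $cI$, since $\Theta\ge cI$. So for two driftless models, with autocovariances given by Lemma \ref{lem1} for $\ell=1$,
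\begin{align}
\TV(P,P')^2\le Cn\sum_j\|\Gamma_j-\Gamma'_j\|^2.\label{toeplitz}
\end{align}
Second, Le Cam's two-point bound states that every estimator satisfies
\begin{align}
\E_P\|\tilde B-B\|+\E_{P'}\|\tilde B-B'\|\ge\|B-B'\|\,(1-\TV(P,P')).\label{lecam}
\end{align}
In each two-point construction below, $a=0$ and $(\Lambda,\Theta)$ is fixed. Only two endogenous variables interact, and we label them $1$ and $2$. The other latent coordinates are independent standard Brownian motions.

\begin{proof}[Proof of Theorem \ref{thm2}]
\emph{Upper bound in (i).} We have $\bar h\vee\tau\le\Delta\le C(\bar h\vee\tau)$, so $r_n$ is of the same order as $\min\{1,\Delta^{3/2}/(\tau\sqrt T)\}$. If $N<4$, then $\Delta>T/5$ and $r_n\ge c$, and there is nothing to prove. Let $N\ge4$, so that $N\ge cT/\Delta$.

By \textbf{[E1]}, $\mu$ is supported in $[-(k-1)\tau,(k-1)\tau]$. Hence $\nu$ is supported in $(-2\Delta,2\Delta)$, and in $(-\Delta,\Delta)$ if $\ell=1$. Therefore $\Gamma_j=0$ for $|j|>\ell\wedge2$. Lemmas \ref{lem1} and \ref{lem2}, with $M=\ell\wedge2$, give
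\begin{align*}
\|\hat\Sigma-\Sigma\|_2\le C/\sqrt N,\qquad\|\hat A-A\|_2\le C\Delta/\sqrt N.
\end{align*}
The fitted covariance matrix is within $2\|\hat\Sigma-\Sigma\|$ of $\Sigma$. So \textbf{[B]} gives $\|\hat\Lambda-\Lambda\|+\|\hat\Phi-\Phi\|\le C\|\hat\Sigma-\Sigma\|$. Since $\hat\Lambda^+$ is bounded, $\hat\Lambda^+\Lambda-I=\hat\Lambda^+(\Lambda-\hat\Lambda)$ and $\|D\|\le C\tau$, we obtain
\begin{align}
\varepsilon=\|\hat\Phi-\Phi\|+\tau^{-1}\|\hat D-D\|\le C\bigl(\|\hat\Sigma-\Sigma\|+\tau^{-1}\|\hat A-A\|\bigr).\label{transfer}
\end{align}
We have $\|\hat B_n-B\|\le C\varepsilon$, by Theorem \ref{thm1} if $\varepsilon\le c$ and by boundedness otherwise. Hence $\E\|\hat B_n-B\|\le C\min\{1,\Delta/(\tau\sqrt N)\}\le Cr_n$.

\emph{Proof of (ii).} Here $N\to\infty$ and $\varepsilon\to0$ in probability. The second bound of Theorem \ref{thm1} gives $\hat B_n-B=O_p(N^{-1/2})$. The statement on thresholding follows.

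\emph{Proof of (iii).} Take $\ell=1$ in Lemma \ref{lem1}. Let $f(\lambda)=\sum_j\Gamma_je^{-\mathrm ij\lambda}$, and let $f_0$ be the same function for $P_\Sigma$. For $|\lambda|\le\pi$,
\begin{align*}
f_0(\lambda)=\Sigma+\frac{\sigma^2}h|1-e^{\mathrm i\lambda}|^2I\ge c\bigl\{1+(\bar h\lambda/h)^2\bigr\}I.
\end{align*}
By \eqref{tent} and \eqref{variation},
\begin{align*}
\|f(\lambda)-f_0(\lambda)\|\le C\int\sum_j\psi(j-x/h)|e^{-\mathrm ij\lambda}-1|\,|\mu|(\dd x)\le C\|B\|\frac\tau h|\lambda|.
\end{align*}
Both autocovariance sequences vanish beyond lag $j_0=\lceil k\tau/h\rceil+1$. Put $n'=n+j_0$, which is at most $Cn$ because $\tau\le T$. Each law is then the law of $n$ consecutive terms of an $n'$-periodic Gaussian sequence with the periodized autocovariances. The discrete Fourier transform turns the two covariance matrices into block diagonal matrices, with blocks $f(\lambda_l)$ and $f_0(\lambda_l)$ at $\lambda_l=2\pi l/n'\in(-\pi,\pi]$. By \eqref{gauss},
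\begin{align*}
\TV(P,P_\Sigma)^2\le C\|B\|^2\frac{\tau^2}{h^2}\sum_l\frac{\lambda_l^2}{\{1+(\bar h\lambda_l/h)^2\}^2}
\le C\|B\|^2\frac{\tau^2}{\bar h^2}\sum_{l\ne0}\frac1{1+(\bar h\lambda_l/h)^2}\le C\|B\|^2\frac{\tau^2T}{\bar h^3}.
\end{align*}
The last step compares the sum with an integral.

\emph{Lower bound in (i).} Let all lags be uniform on $[0,\tau]$, and let $0<b\le1/2$. Compare the model $b_{21}=b$, $\omega_1=1$, $\omega_2=1-b^2$ with the model obtained by exchanging $1$ and $2$. They have the same $\Sigma$. By (iii), their total variation distance is at most $1/2$ if $b=c\min\{1,\bar h^{3/2}/(\tau\sqrt T)\}$ with $c$ small.

Next compare the models $b_{21}=b$ and $b_{21}=-b$, both with $\Omega=I$. Their measures $\mu$ differ only in the entries $(2,1)$ and $(1,2)$, by $2b\kappa_{21}$ and its reflection. Therefore $\max_j\|\Gamma_j-\Gamma_j'\|\le Cbh/\tau$ and $\sum_j\|\Gamma_j-\Gamma_j'\|\le Cb$. By \eqref{toeplitz}, the distance is at most $1/2$ if $b=c\sqrt{\tau/T}$. Applying \eqref{lecam} to the two pairs proves the bound.
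\end{proof}

\begin{lemma}\label{lem3}
Let $\sigma=0$, $n\to\infty$, $nh^2\to0$ and $\tau/h\to0$. Along any sequence of models in $\overline{\mathcal R}(\tau)$, we have $Q_0-\Sigma\to0$ in probability, and
\begin{align*}
\sqrt n\Bigl(\frac1{\sqrt6}\Sigma^{-1/2}(\hat\Sigma-\Sigma)\Sigma^{-1/2},\ \frac1{2h}\Sigma^{-1/2}(\hat A-A)\Sigma^{-1/2}\Bigr)
\end{align*}
converges in law to a standard normal vector in the $p^2$-dimensional space of pairs of a symmetric and a skew-symmetric matrix, with the Frobenius inner product.
\end{lemma}

\begin{proof}
Eventually $\ell=1$. By \eqref{drift}, the drift changes $Q_0$ and $Q_1$ by $O_p(h+\sqrt{h/n})=o_p(n^{-1/2})$, so we may take $a=0$. Then $\hat\Sigma$ and $\hat A$ are unbiased by Lemma \ref{lem1}.

Write $\Sigma^{-1/2}x_i/\sqrt h=g_i+g_i'$, where $g_i=\Sigma^{-1/2}(\Lambda H,\ I)(V_{ih}-V_{(i-1)h})/\sqrt h$. The $g_i$ are independent and standard normal. The sequence $(g_i,g_i')$ is Gaussian and $1$-dependent, and $\E|g_i'|^2\le C\tau/h$. Hence the sums of centered products that contain a factor $g'$ have variance $O(n\tau/h)=o(n)$. Also $\E Q_0-\Sigma\to0$.

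By the central limit theorem for $1$-dependent sequences, $n^{-1/2}\sum_i(g_ig_i^\top-I,\ g_ig_{i-1}^\top)$ converges to a pair $(G_0,G_1)$ of independent Gaussian matrices. The entries of $G_1$ are independent and standard normal. The matrix $G_0$ is symmetric with independent upper entries, of variance $2$ on the diagonal and $1$ off it. The limit in the lemma is $((G_0+G_1+G_1^\top)/\sqrt6,\ (G_1-G_1^\top)/2)$, which is standard normal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
By Lemma \ref{lem3}, $\mathbb F_n(\Sigma,A)\to\chi^2_{p^2}$ in law along every sequence of models in $\overline{\mathcal R}(\tau)$. The true model is a candidate, so the uniform coverage follows.

Now let the true model be in $\mathcal R(\tau)$, and run the elimination on the pair $(\Phi',D')$ of any candidate. All scores are nonnegative. By \eqref{sink} and $m'\ge0$, the sinks of the candidate have score zero. Thus $B'$ is a possible output. Theorem \ref{thm1} and the argument for \eqref{transfer} give $\|B'-B\|\le C(\|\Sigma'-\Sigma\|+\tau^{-1}\|A'-A\|)$. Therefore, with probability tending to one, all candidates satisfy
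\begin{align*}
\|B'-B\|\le\frac{Ch}{\tau\sqrt n}\Bigl\{\mathbb F_n(\Sigma',A')^{1/2}+\mathbb F_n(\Sigma,A)^{1/2}\Bigr\}.
\end{align*}
This proves the rest of (i). It also proves (iii), since there $\inf_{\theta\in\mathcal K}\|B(\theta)-B\|>0$.

For (ii), put $z=m'/h$ and $\Xi(\theta,z)=(\Sigma(\theta),A(\theta,z))$. The matrix $A(\theta,z)=A(\theta,m')/h$ is linear in $z$. By \eqref{lags} and \textbf{[G]}, this linear map is injective, uniformly for $\theta$ near $\theta_0$. The derivative $\dot\Xi$ of $\Xi$ at $(\theta_0,0)$ is block diagonal and has rank $q+|E|$. The true value $z_n$ tends to zero, and each coordinate of $\sqrt nz_n$ tends to infinity by \textbf{[D]}.

Consider points $(\theta,z)$ at which $\mathbb F_n$ does not exceed $\mathbb F_n(\Sigma,A)$. Uniformly over these points, $\Xi(\theta,z)-\Xi(\theta_0,z_n)=O_p(n^{-1/2})$. The first component and \textbf{[G]} give $\theta-\theta_0=O_p(n^{-1/2})$. The second then gives $z-z_n=O_p(n^{-1/2})$. On any ball of radius $O(n^{-1/2})$ about $(\theta_0,z_n)$, the constraints $\theta\in\mathcal K$ and $z\ge0$ eventually hold, and
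\begin{align*}
\Xi(\theta,z)=\Xi(\theta_0,z_n)+\dot\Xi(\theta-\theta_0,z-z_n)+o(n^{-1/2})
\end{align*}
uniformly. Hence $\mathbb T_n$ equals, up to $o_p(1)$, the squared distance from the vector in Lemma \ref{lem3} to a fixed subspace of dimension $q+|E|$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
\emph{Lower bound in (i).} The pair $b_{21}=\pm b$ in the proof of Theorem \ref{thm2} gives the term $\sqrt{\tau/T}$. For the other term we construct two models under which the data have exactly the same law.

Put $h'=h\wedge\tau$. Let $\tau'=\tau$ if $\tau<h$, and $\tau'=h\lfloor\tau/h\rfloor$ otherwise. Then $h'\le\tau'$ and $\tau/2\le\tau'\le\tau$. Let
\begin{align*}
\phi(y)=(1-9y+18y^2-10y^3)1_{[0,1]}(y).
\end{align*}
We have $\phi(0)=1$, $\phi(1)=0$ and $\int\phi(y)\dd y=\int y\phi(y)\dd y=0$. The derivative $\phi'$ on $(0,1)$, extended by zero, satisfies $|\phi'|\le9$ and has total variation less than $28$. Define
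\begin{align*}
F(t)=\tfrac12\min\{t_+/\tau',1\},\qquad F^\pm(t)=F(t)\pm\vartheta\phi(t/h'),\qquad\vartheta=h'/(20\tau').
\end{align*}
The measure $\dd F^\pm$ is the sum of $\pm\vartheta\delta_0$ and a positive density on $[0,\tau']$ of mass $1/2\mp\vartheta$. Write the latter part as $b_{21}^\pm\kappa_{21}^\pm$, with $b_{21}^\pm=1/2\mp\vartheta$. The density of $\kappa_{21}^\pm$ has total variation at most $2.4/(0.45\tau')<12/\tau$.

Let $Z^{(1)}=W'$ and $Z^{(2)}=\pm\vartheta W'+W''$, where $W'$ and $W''$ are independent standard Brownian motions. These two models are acyclic and belong to $\mathcal N(\tau)$. In them, $Y^{(1)}=W'$, and the $i$-th increment of $Y^{(2)}-W''$ is
\begin{align*}
\int\bigl\{F(ih-t)-F((i-1)h-t)\pm\vartheta(\phi_i(t)-\phi_{i-1}(t))\bigr\}\dd W'_t,\qquad\phi_j(t)=\phi\Bigl(\frac{jh-t}{h'}\Bigr).
\end{align*}
The $\phi_j$ are mutually orthogonal. On the support $[jh-h',jh]$ of $\phi_j$, each function $F(ih-\cdot)$ is affine, and the indicator of each sampling interval is almost everywhere constant. So these functions are orthogonal to $\phi_j$.

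Consider the isometry of $L^2(\R)$ that changes the sign of every $\phi_j$ and fixes their orthogonal complement. It fixes the integrands for the increments of $Y^{(1)}$ and exchanges the two sets of integrands for $Y^{(2)}-W''$. Hence the data have the same law in both models. Since $|b_{21}^+-b_{21}^-|=2\vartheta\ge\min\{1,h/\tau\}/10$, \eqref{lecam} gives the bound.

\emph{Upper bound in (i).} We may assume that $r_n'$ is smaller than a suitable constant, since otherwise the zero estimator suffices. Use \eqref{sub} with $\ell=\lceil\tau^{3/2}/(h\sqrt T)\rceil$, and put $M=\lceil\tau/\Delta\rceil$. Then
\begin{align}
\Delta/\tau\le r_n',\qquad M/N\le4\tau/T,\qquad M^2/N\le8\sqrt{\tau/T},\label{orders}
\end{align}
and Lemma \ref{lem2} applies. The estimator will be the sum of the Yule--Walker coefficients of order $M$.

We first bound its bias. For the driftless model let $y(t)=Y_t-Y_{t-\Delta}$ and
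\begin{align*}
\gamma(t)=\Delta^{-1}\E[y(t)y(0)^\top]=\int\psi\bigl((t-x)/\Delta\bigr)\mu(\dd x),\qquad\gamma_j=\gamma(j\Delta).
\end{align*}
Put $G=(\gamma_{l-j})_{j,l=1}^M$ and $g=(\gamma_1,\dots,\gamma_M)$. Let $\mathbf 1$ be the column of $M$ identity blocks, and put $w=G^{-1}\mathbf 1$ and $B^*=gG^{-1}$. By Plancherel's theorem and the bounds on the Fourier transform of $\mu$, the eigenvalues of $G$ lie in $[1/R,R]$. By \textbf{[C]} and \textbf{[F]}, $\mu-\Omega\delta_0$ has a density bounded by $C/\tau$. Thus $\gamma_j=\Omega1_{\{j=0\}}+O(1/M)$, and $\|g\|\le C/\sqrt M$. The Cauchy--Schwarz inequality gives $\sum_j\|B_j^*\|\le C$ and $\sum_j\|w_j\|\le CM$. Inserting the second bound into $Gw=\mathbf 1$, we get
\begin{align}
\max_j\|w_j\|\le C,\qquad\sum_j\|B_j^*\|\le C.\label{wbound}
\end{align}

For $l\ge1$, the increment $Z_{l\Delta}-Z_{(l-1)\Delta}$ is independent of $y(0)$. Writing $\beta(s)$ for the density of $\beta$, we deduce from \eqref{struct} that
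\begin{align*}
\gamma_l=\int\beta(s)\gamma(l\Delta-s)\,\dd s=\sum_{j=1}^MB_j\gamma_{l-j}+\rho_l,
\end{align*}
where
\begin{align*}
B_j=\int_0^\Delta\beta(j\Delta-t)\,\dd t,\qquad\rho_l=\int_0^\Delta\sum_{j\in\mathbb Z}\beta(j\Delta-t)\bigl\{\gamma((l-j)\Delta+t)-\gamma_{l-j}\bigr\}\dd t.
\end{align*}
Since $\sum_jB_j=B$, this gives $B^*\mathbf 1=B+\sum_{l=1}^M\rho_lw_l$.

Let $E_i(t)=\sum_{j\le i}\{\gamma(j\Delta+t)-\gamma_j\}$ for $0\le t\le\Delta$. For each $x$, the sequence $\psi(j+(t-x)/\Delta)-\psi(j-x/\Delta)$ sums to zero and is supported on three consecutive integers. Hence $\sum_i\|E_i(t)\|\le C|\mu|(\R)\le C$. By summation by parts, the integrand of $\rho_l$ equals
\begin{align*}
\sum_j\bigl\{\beta(j\Delta-t)-\beta((j-1)\Delta-t)\bigr\}E_{l-j}(t).
\end{align*}
So \textbf{[F]} gives $\sum_l\|\rho_l\|\le C\Delta/\tau$. By \eqref{wbound},
\begin{align}
\|B^*\mathbf 1-B\|\le C\Delta/\tau.\label{bias}
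\end{align}

Next we bound the random error. We have $\Gamma_j=\Lambda\gamma_j\Lambda^\top+\Theta1_{\{j=0\}}$ and $\gamma_0\in\mathcal P$. Fit $(\hat\Lambda,\hat\Theta)$ as in Section 3.1, with $Q_0$ in place of $\hat\Sigma$. By \textbf{[B]} and \eqref{conc}, their $L^2$ errors are at most $C/\sqrt N$. Put $\hat\gamma_j=\hat\Lambda^+(Q_j-\hat\Theta1_{\{j=0\}})\hat\Lambda^{+\top}$. Since $\sum_j\|\gamma_j\|\le C$, \eqref{conc} implies
\begin{align}
\Bigl\|\sum_{|j|\le M}c_j(\hat\gamma_j-\gamma_j)\Bigr\|_2\le C|\mathbf c|/\sqrt N.\label{conc2}
\end{align}
Form $\hat G$ and $\hat g$ from the $\hat\gamma_j$. The estimator is $\hat g\hat G^{-1}\mathbf 1$ projected onto $\{\|B\|\le L\}$, and zero if $\hat G$ is singular. With $\zeta=(\hat g-g)-B^*(\hat G-G)$,
\begin{align*}
\hat g\hat G^{-1}\mathbf 1-B^*\mathbf 1=\zeta w-\zeta\hat G^{-1}(\hat G-G)w.
\end{align*}
Every entry of $\zeta$, $\zeta w$ and $(\hat G-G)w$ is a deterministic linear combination of entries of the $\hat\gamma_j-\gamma_j$. By \eqref{wbound}, the weight vector has Euclidean norm at most $C$ for $\zeta$, and at most $C\sqrt M$ for the other two. Thus \eqref{conc2} gives
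\begin{align*}
\|\zeta\|_2+\|\zeta w\|_2\le C\sqrt{M/N},\qquad\|(\hat G-G)w\|_2\le CM/\sqrt N.
\end{align*}
Also $\|\hat G-G\|_{\rm op}\le\sum_j\|\hat\gamma_j-\gamma_j\|$. So $\|\hat G^{-1}\|_{\rm op}\le2R$ outside an event of probability at most $CM^2/N$. With \eqref{bias}, the risk is at most
\begin{align*}
C\bigl(\Delta/\tau+\sqrt{M/N}+M^{3/2}/N+M^2/N\bigr),
\end{align*}
which is at most $Cr_n'$ by \eqref{orders}.

\emph{Proof of (ii).} Take point-mass lags, with
\begin{align*}
b_{21}=\tfrac18,\quad m_{21}=\tfrac{42}{85}\tau,\quad b_{12}=\tfrac1{16},\quad m_{12}=\tau,\quad\omega_1=1-b_{12}^2,\quad\omega_2=1-b_{21}^2.
\end{align*}
Let the second model be obtained by exchanging $1$ and $2$, and denote its measure by $\mu'$. Both models satisfy \textbf{[A]}--\textbf{[D]} and \textbf{[E2]}.

The Fourier transforms of $\mu_{11}$ and $\mu_{22}$ both equal $(1-b_{12}^2b_{21}^2)/|1-\hat\beta_{12}\hat\beta_{21}|^2$. Since also $\mu_{12}=\check\mu_{21}$, we have $\mu'=\check\mu$. Moreover $b_{21}m_{21}/\omega_2=b_{12}m_{12}/\omega_1=16\tau/255$. So $J=0$ by \eqref{KJ}, and hence $D=0$. Thus $\mu-\mu'$ is an odd measure with zero first moment.

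On $[-h,h]$, the odd part of $x\mapsto\psi(j-x/h)$ equals $\pm x/(2h)$ for $j=\pm1$, and it vanishes for all other $j$. Subtracting these linear functions does not change the integrals against $\mu-\mu'$. Lemma \ref{lem1} with $\ell=1$ therefore gives
\begin{align*}
\sum_j\|\Gamma_j-\Gamma_j'\|\le C\int_{|x|>h}\Bigl(1+\frac{|x|}h\Bigr)|\mu|(\dd x)\le Ce^{-h/\tau}\int e^{2|x|/\tau}|\mu|(\dd x)\le\frac Cn.
\end{align*}
The last integral is bounded because $e^2/8<1$. By \eqref{toeplitz}, $\TV(P,P')\le C/\sqrt n$. Since $\|B-B'\|\ge1/16$, the result follows from \eqref{lecam}.
\end{proof}

\end{document}
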